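\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{The price of restricting reducibility in the characterization of the Koczkodaj inconsistency ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koczkodaj inconsistency ranking of pairwise comparison matrices is characterized by six axioms. One of them, reducibility, requires every matrix to be exactly as inconsistent as one of its triads. We impose it only on matrices with at most $k$ entities, keep the other five axioms, and add replication invariance and quasi-convexity. For $n\ge k\ge3$ entities, the largest factor by which such a ranking can overrule the logarithmic Koczkodaj index is shown to be of order $n/(k+\sqrt{n\ln k})$. It equals $(\sqrt{\pi/2}+o(1))\,n/k$ if $k$ grows faster than $\sqrt{n\ln n}$ and slower than $n$. For each $k$, a single ranking attains the worst case for all $n$, although it coincides with the Koczkodaj ranking up to size $k$. If either added axiom is dropped, the factor is unbounded for every $n>k$.

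\medskip
\noindent\textbf{\emph{JEL} classification number}: C44

\noindent\textbf{\emph{MSC} classes}: 90B50, 91B08
\end{abstract}

\section{Introduction}

Many methods of decision analysis, including the Analytic Hierarchy Process (Saaty, 1980), ask how many times one entity is better than another. The answers need not fit together: the direct comparison of two entities can differ from the value obtained through a third one. Numerous indices have been designed to quantify this inconsistency (see Brunelli (2018) for a survey). The Koczkodaj index (Koczkodaj, 1993; Duszak and Koczkodaj, 1994) does so by looking at the worst triad, that is, the worst set of three entities.

The choice among indices has been studied with the help of axioms (Brunelli and Fedrizzi, 2015a; Brunelli, 2017; Koczkodaj and Urban, 2018). Csat\'o (2018) proved that six independent properties single out the ranking induced by the Koczkodaj index. Four of them settle the ranking of triads, a domain examined further in Csat\'o (2019). The fifth, monotonicity, says that a matrix is at least as inconsistent as its triads. The sixth, reducibility, says that it is exactly as inconsistent as one of them.

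Reducibility is a strong requirement, and it is imposed on matrices of every size. A decision-maker may accept it for small matrices, whose triads can be inspected one by one, without having any opinion about large ones. It is therefore natural to ask whether the axiom can be confined to at most $k$ entities, with general principles extending the conclusion, at least approximately, to larger matrices. The example that shows the independence of reducibility (Csat\'o, 2018, Example~6) does not decide this question. It penalizes size as such, so it is excluded once copies of an entity are required to be harmless.

We add two such principles to the axioms: replicating entities does not change inconsistency, and the geometric mean of two matrices is not worse than both. The deviation from the Koczkodaj ranking is measured by the \emph{distortion}. This is the factor by which the worst triad of another matrix should exceed the worst triad of a matrix of size $n$, on the logarithmic scale, to guarantee that the other matrix is ranked as more inconsistent. Let $D(n,k)$ be the largest distortion allowed by the resulting eight axioms.

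Our main result is that
\[
\frac17\cdot\frac{n}{k+\sqrt{n\ln k}}\le D(n,k)\le 54\cdot\frac{n}{k+\sqrt{n\ln k}}\qquad\text{for all } 3\le k\le n,
\]
and that $D(n,k)=(\sqrt{\pi/2}+o(1))\,n/k$ when $k/\sqrt{n\ln n}\to\infty$ and $k/n\to0$. Reducibility is vacuous for $k=3$, where the distortion is of order $\sqrt n$. Assuming it up to size $\sqrt n$ gains only a factor of order $\sqrt{\ln n}$. A bounded distortion needs $k$ to be proportional to $n$, and $D(n,k)=1$ holds only if $k\ge n$. The lower bounds come from a ranking that agrees with the Koczkodaj ranking up to size $k$, hence they remain valid if any further properties of the latter on these sizes are assumed. We are not aware of earlier quantitative results on weakening reducibility.

Some ideas are taken from other fields. The extremal index is an atomic norm in the sense of Chandrasekaran et al.\ (2012). The random signs behind the upper bound go back to Littlewood (1930) and to the Gale--Berlekamp switching game (Brown and Spencer, 1971), and a related square-root law is known for voting paradoxes (Alon, 2002). The quantity $k+\sqrt{n\ln k}$ also governs the estimation of block-constant matrices (Gao et al., 2015; Klopp and Verzelen, 2019). For the exact constant, bounds on single entries are not enough, and both halves of our proof exploit the constraints on triads.

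Section~\ref{Sec2} fixes the notation, and Section~\ref{Sec3} lists the axioms. The extremal ranking is constructed and its distortion is determined in Section~\ref{Sec4}. Section~\ref{Sec5} examines the role of the new axioms, while Section~\ref{Sec6} concludes.

\section{Preliminaries}\label{Sec2}

Let $[n]=\{1,\dots,n\}$. All sizes are at least three.

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ is a \emph{pairwise comparison matrix} if $a_{ij}a_{ji}=1$ for all $i,j\in[n]$.
\end{definition}

We identify $\mathbf A$ with $X=[\ln a_{ij}]$, an element of the vector space $\X_n$ of skew-symmetric $n\times n$ matrices. Write $\langle X,Y\rangle=\sum_{i<j}x_{ij}y_{ij}$ and $\|X\|_\infty=\max_{i,j}|x_{ij}|$.

\begin{definition}
\emph{Submatrix, replica, types}: For $X\in\X_n$ and $\varphi:[m]\to[n]$, let $X^\varphi=[x_{\varphi(i)\varphi(j)}]\in\X_m$. It is a \emph{submatrix} of $X$ if $\varphi$ is injective, and a \emph{replica} of $X$ if $\varphi$ is surjective. A matrix has \emph{at most $k$ types} if it equals $Y^\varphi$ for some $Y\in\X_k$ and some map $\varphi$.
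\end{definition}

In the last case, the entities fall into at most $k$ classes, and every comparison depends only on the classes involved. By refining the classes, such a matrix of size $n$ is a replica of a matrix of size $\min\{n,k\}$.

A \emph{triad} is a matrix or submatrix of size three. In multiplicative form, it is written as $(a_{12};a_{13};a_{23})$.

\begin{definition}
\emph{Logarithmic Koczkodaj index}: For $X\in\X_n$, let
\[
\kappa(X)=\max_{i,j,l}|x_{ij}+x_{jl}+x_{li}|.
\]
Matrix $X$ is \emph{consistent} if $\kappa(X)=0$, that is, if $x_{ij}=u_i-u_j$ for some $u\in\mathbb R^n$.
\end{definition}

The function $\kappa$ is a seminorm, and the usual Koczkodaj index is $1-e^{-\kappa}$.

An \emph{inconsistency ranking} $\succeq$ is a complete and transitive relation on the matrices of all sizes. Here $X\succeq X'$ means that $X$ is not more inconsistent than $X'$, and $\succ$ and $\sim$ denote the strict and the symmetric part. An index $I$ \emph{induces} the ranking $X\succeq X'\iff I(X)\le I(X')$. The \emph{Koczkodaj ranking} is induced by $\kappa$.

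\begin{definition}
\emph{Distortion}: The \emph{distortion} of $\succeq$ at size $n$ is the infimum of the numbers $D\ge1$ such that
\[
\kappa(X')>D\,\kappa(X)\ \Longrightarrow\ X\succ X'
\]
for every $X\in\X_n$ and every matrix $X'$ of any size.
\end{definition}

Distortion depends only on the ranking, and not on the index representing it.

Four standard inequalities will be used (see Boucheron et al.\ (2013) for the second and the third). Let $\xi_1,\dots,\xi_N$ be independent uniform signs.
\begin{itemize}
\item \emph{Khintchine inequality} (Szarek, 1976): $\E|\sum_i c_i\xi_i|\ge(\frac12\sum_i c_i^2)^{1/2}$.
\item \emph{Maximal inequality}: the expected maximum of $K$ sums $\sum_i c_i\xi_i$ with coefficients in $[-1,1]$ is at most $\sqrt{2N\ln K}$.
\item \emph{Bounded differences inequality}: if changing one sign changes $F(\xi)$ by at most $2$, then $\Pr(F>\E F+t)\le e^{-t^2/(2N)}$ for $t>0$.
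\item \emph{Hoeffding inequality} (Hoeffding, 1963): the sum of at most $s$ numbers, drawn without replacement from a population in $[-4,4]$ with mean zero, exceeds $t>0$ in absolute value with probability at most $2e^{-t^2/(32s)}$.
\end{itemize}

\section{Axioms with restricted reducibility}\label{Sec3}

Fix an integer $k\ge3$. The first five axioms are due to Csat\'o (2018).

\begin{axiom}
\emph{Positive responsiveness} ($PR$): For $t,t'\ge1$, we have $(1;t;1)\succeq(1;t';1)$ if and only if $t\le t'$.
\end{axiom}

\begin{axiom}
\emph{Invariance under inversion of preferences} ($IIP$): Every triad is equivalent to its transpose.
\end{axiom}

\begin{axiom}
\emph{Homogeneous treatment of entities} ($HTE$): $(1;t_2;t_3)\sim(1;t_2/t_3;1)$ for all $t_2,t_3>0$.
\end{axiom}

\begin{axiom}
\emph{Scale invariance} ($SI$): $(t_1;t_2;t_3)\sim(ct_1;c^2t_2;ct_3)$ for all $t_1,t_2,t_3,c>0$.
\end{axiom}

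\begin{axiom}
\emph{Monotonicity} ($MON$): $T\succeq X$ for every triad $T$ of a matrix $X$.
\end{axiom}

\begin{axiom}
\emph{Reducibility up to size $k$} ($RED_k$): Every matrix of size at most $k$ is equivalent to one of its triads.
\end{axiom}

\begin{axiom}
\emph{Replication invariance} ($RI$): Every matrix is equivalent to each of its replicas.
\end{axiom}

\begin{axiom}
\emph{Quasi-convexity} ($QC$): If $X,Y\in\X_n$ and $X\succeq Y$, then $\lambda X+(1-\lambda)Y\succeq Y$ for all $0\le\lambda\le1$.
\end{axiom}

Positive responsiveness is stated as an equivalence, so it is the strict version discussed in Csat\'o (2019, Remark~2). The original reducibility axiom demands $RED_k$ for every $k$.

Replication invariance means that neither relabelling the entities nor listing one of them several times matters. It strengthens invariance under permutations (Brunelli and Fedrizzi, 2015a) in the spirit of the independence of clones in voting (Tideman, 1987). Indices based on averaging typically violate it.

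Quasi-convexity concerns groups: aggregation by a weighted geometric mean cannot produce a matrix that is worse than the worst individual one. It is the ordinal form of the upper boundedness of Brunelli and Fedrizzi (2015b), who verify it for the Koczkodaj index.

\begin{definition}
\emph{Admissibility}: A ranking is \emph{$k$-admissible} if it satisfies the eight axioms above. The supremum of the distortions of $k$-admissible rankings at size $n$ is denoted by $D(n,k)$.
\end{definition}

The Koczkodaj ranking is $k$-admissible for every $k$.

As in Csat\'o (2018), $SI$ and $HTE$ give $(t_1;t_2;t_3)\sim(1;t_2/(t_1t_3);1)$, hence triads are ranked by $\kappa$ due to $IIP$ and $PR$. Let $T_t$ stand for a triad with $\kappa(T_t)=t$. Then $MON$ becomes
\begin{equation}\label{eqMON}
T_{\kappa(X)}\succeq X\qquad\text{for every matrix }X.
\end{equation}

\section{Distortion of the Koczkodaj inconsistency ranking}\label{Sec4}

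\subsection{An extremal ranking}

\begin{definition}
\emph{Decomposition index}: For $X\in\X_n$, let
\[
J_k(X)=\inf\Big\{\sum_r\kappa(X_r):\ X=\sum_rX_r,\ \text{each }X_r\in\X_n\text{ has at most $k$ types}\Big\},
\]
where the sums are finite. The induced ranking is denoted by $\succeq_k$.
\end{definition}

The index has an interpretation in group decisions. Suppose that each expert can distinguish only $k$ classes of entities. Then $J_k(X)$ measures how inconsistent the worst expert has to be if the weighted geometric mean of their opinions is the given matrix.

\begin{lemma}\label{LemBasic}
The decomposition index has the following properties.
\begin{enumerate}
\item[(a)] $J_k$ is a seminorm on $\X_n$, and $J_k\ge\kappa$, with equality for matrices with at most $k$ types.
\item[(b)] $J_k(X)=0$ if and only if $X$ is consistent.
\item[(c)] $J_k(X^\varphi)\le J_k(X)$ for every map $\varphi$, with equality for replicas.
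\item[(d)] The matrix $X^\circ=[x_{ij}+x_{jn}+x_{ni}]$ satisfies $J_k(X^\circ)=J_k(X)$ and $\|X^\circ\|_\infty\le\kappa(X^\circ)=\kappa(X)$. It has at most $k$ types if $X$ has.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A matrix with a single nonzero entry above the diagonal has at most three types, so $J_k$ is finite. Decompositions can be added and scaled, and $\sum_r\kappa(X_r)\ge\kappa(X)$. A matrix with at most $k$ types is its own decomposition.

(b) The matrix $[u_i-u_j]$ is the sum of $n$ consistent matrices with at most two classes, one for each coordinate of $u$. The converse follows from (a).

(c) Apply $\varphi$ to every term of a decomposition. This increases neither $\kappa$ nor the number of types. If $\varphi$ is surjective, then $X$ is a submatrix of $X^\varphi$, which gives the reverse inequality.

(d) The difference $X-X^\circ$ is consistent. Each entry of $X^\circ$ is a sum around a triad of $X$, and depends only on the classes of $i$ and $j$.
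\end{proof}

Thus $J_k$ is continuous, homogeneous, invariant under permutation and transposition, and monotone with respect to all submatrices. If one comparison of a consistent matrix is multiplied by $e^t$, it takes the value $|t|$. In particular, it meets the six properties of Brunelli (2017), as do the norm-based indices of Fedrizzi et al.\ (2020).

\begin{theorem}\label{Theo1}
For every $k\ge3$, the ranking $\succeq_k$ is $k$-admissible and coincides with the Koczkodaj ranking on matrices of size at most $k$. At every size $n$, it has the largest distortion among $k$-admissible rankings, and
\begin{equation}\label{eqD}
D(n,k)=\max\{J_k(X):\ X\in\X_n,\ \kappa(X)\le1,\ \|X\|_\infty\le1\}.
\end{equation}
Furthermore, $D(n,k)=1$ if and only if $n\le k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{LemBasic}(a), $J_k=\kappa$ up to size $k$, which gives $PR$, $IIP$, $HTE$, $SI$ and $RED_k$. Part (c) gives $MON$ and $RI$, and convexity gives $QC$.

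Denote the right-hand side of \eqref{eqD} by $D^*$. By part (d), it is the largest value of $J_k(X)/\kappa(X)$ over inconsistent $X\in\X_n$. Let $X$ attain it. If $D<D^*$, choose $t$ with $D\kappa(X)<t<J_k(X)$. Then $T_t\succ_kX$, so the distortion of $\succeq_k$ is at least $D^*$.

Now take any $k$-admissible ranking $\succeq$. Its distortion is at most $D^*$ if $J_k(X)<\kappa(X')$ implies $X\succ X'$. This is shown in three steps.
\begin{enumerate}
\item Choose a decomposition $X=\sum_rX_r$ and a number $t$ with $\sum_r\kappa(X_r)<t<\kappa(X')$. There are weights $\lambda_r>0$ with sum one such that $Y_r=X_r/\lambda_r$ satisfies $\kappa(Y_r)\le t$.
\item Each $Y_r$ is a replica of a matrix of size at most $k$ with the same value of $\kappa$. Hence $RI$ and $RED_k$ imply $Y_r\succeq T_t$.
\item Since $X=\sum_r\lambda_rY_r$, repeated use of $QC$, together with \eqref{eqMON}, gives $X\succeq T_t\succ T_{\kappa(X')}\succeq X'$.
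\end{enumerate}

Clearly, $D(n,k)=1$ for $n\le k$. Let $n>k$ and $H(Y)=y_{12}+y_{23}+\dots+y_{n1}$. If $Y$ has at most $k$ types, two entities $i$ and $j$ are in the same class. Triangulating the $n$-gon from vertex $i$ expresses $H(Y)$ as the total of $n-2$ sums around triads. At least one of these triads contains $j$, and its sum vanishes. Consequently, $H(Y)\le(n-3)\kappa(Y)$, and so $H\le(n-3)J_k$ on $\X_n$. The matrix with $x_{ij}=1$ for all $i<j$ has $\kappa(X)=1$ and $H(X)=n-2$, thus $D(n,k)\ge(n-2)/(n-3)>1$.
\end{proof}

\begin{example}
Let $n=4$ and $k=3$. With suitable orientations, the sums around the four triads add up to zero, and they determine $X$ up to a consistent matrix. Matrices with at most three types yield exactly the permutations of the vectors $(t,-t,0,0)$. Therefore $J_3(X)$ is half the total of $\kappa$ over the four triads, and $D(4,3)=2$. For instance, all triads of
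\[
\mathbf A=\begin{bmatrix}1&2&2&2\\1/2&1&2&2\\1/2&1/2&1&2\\1/2&1/2&1/2&1\end{bmatrix}
\]
are equivalent to $(1;2;1)$, but $\mathbf A\sim_3(1;4;1)$.
\end{example}

\subsection{The order of the distortion}

\begin{theorem}\label{Theo2}
For all $3\le k\le n$,
\[
\frac17\cdot\frac{n}{k+\sqrt{n\ln k}}\le D(n,k)\le54\cdot\frac{n}{k+\sqrt{n\ln k}}.
\]
\end{theorem}

The proof rests on two lemmata, which are needed for the exact constant as well.

\begin{lemma}\label{LemLow}
Let $m=n-1\ge3$, and let $R\in\X_m$ have off-diagonal entries $\pm1$. Denote by $M(R)$ the maximum of $\langle R,Y\rangle$ over all $Y\in\X_m$ with at most $k$ types, $\kappa(Y)\le1$ and $\|Y\|_\infty\le1$. Then
\[
D(n,k)\ge\frac{m(m-1)}{6M(R)}.
\]
\end{lemma}

\begin{proof}
Extend $R$ by a zero last row and column to $X\in\X_n$. Then $\kappa(X)\le3$ and $X=X^\circ$. Any decomposition $X=\sum_rX_r$ gives $X=\sum_rX_r^\circ$. By Lemma~\ref{LemBasic}(d),
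\[
\binom m2=\sum_r\langle X,X_r^\circ\rangle\le M(R)\sum_r\kappa(X_r).
\]
Hence $J_k(X)\ge\binom m2/M(R)$, and Theorem~\ref{Theo1} applies.
\end{proof}

\begin{lemma}\label{LemUp}
Let $3\le k\le n$, $X\in\X_n$ and $\|X\|_\infty\le1$.
\begin{enumerate}
\item[(a)] If $k\ge4$, $q=\lfloor k/4\rfloor$, and $X$ has at most $f$ nonzero entries above the diagonal, then
\[
J_k(X)\le8\Big(1+\frac nq+\frac{\min\{f,n^2/4\}}{q^2}\Big)^{1/2}\le\frac{42n}k.
\]
\item[(b)] $J_k(X)\le12\sqrt{n/\ln k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, there is a $Z\in\X_n$ with $\langle Z,X\rangle=J_k(X)$ and $\langle Z,Y\rangle\le J_k(Y)$ for all $Y$. A random bipartition separates each pair with probability $1/2$. So there is a partition $[n]=U\cup U'$ with $|U|\le n/2$ such that $F=\{(i,j)\in U\times U':x_{ij}\ne0\}$ satisfies
\begin{equation}\label{eqCut}
J_k(X)\le2\sum_{(i,j)\in F}|z_{ij}|.
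\end{equation}
The matrices $Y$ below have entries $\pm1$ between $U$ and $U'$ and zeros elsewhere. Thus $\kappa(Y)\le2$, and $\langle Z,Y\rangle\le2$ if $Y$ has at most $k$ types. Let $\xi_i$, $i\in[n]$, be independent uniform signs.

(a) Divide $U$ into groups $U_1,\dots,U_q$ and $U'$ into groups $U'_1,\dots,U'_q$, possibly empty. On $U_a\times U'_b$, set $y_{ij}=\xi_i\xi_j\eta_{ab}$, where $\eta_{ab}=\pm1$ is the sign of $\sum_{U_a\times U'_b}\xi_i\xi_jz_{ij}$. This matrix has at most $4q\le k$ types, so
\[
\sum_{a,b}\Big|\sum_{U_a\times U'_b}\xi_i\xi_jz_{ij}\Big|\le2.
\]
Take expectations. Apply the Khintchine inequality to the signs in $U'$, then the convexity of the Euclidean norm, and then the Khintchine inequality to the signs in $U$. The result is $\sum_{a,b}(\sum_{U_a\times U'_b}z_{ij}^2)^{1/2}\le4$. If $N_{ij}$ is the number of elements of $F$ in the block of $(i,j)$, the Cauchy--Schwarz inequality gives
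\[
\sum_{(i,j)\in F}|z_{ij}|\,N_{ij}^{-1/2}\le4.
\]
Now let every entity choose its group uniformly and independently. Then $\E N_{ij}\le1+n/q+|F|/q^2$, where $|F|\le\min\{f,n^2/4\}$. Jensen's inequality and \eqref{eqCut} prove the first bound. It is at most $8(1+n/(2q))\le6n/q\le42n/k$, because $4q\le n$ and $k\le7q$.

(b) For $k\ge4$, let $p\ge1$ be the largest integer with $2p+2^p\le k$. Then $k<2^{p+2}\le8^p$. Divide $U$ into $p$ groups $U_a$ of size at most $\lceil n/(2p)\rceil\le n/p$. For $i\in U_a$ and $j\in U'$, set $y_{ij}=\xi_i\eta_{aj}$, where $\eta_{aj}=\pm1$ is the sign of $\sum_{i\in U_a}\xi_iz_{ij}$. There are at most $2p$ classes in $U$ and $2^p$ classes in $U'$. By the Khintchine and Cauchy--Schwarz inequalities,
\[
2\ge\E\sum_a\sum_{j\in U'}\Big|\sum_{i\in U_a}\xi_iz_{ij}\Big|\ge\sqrt{\frac p{2n}}\sum_{(i,j)\in F}|z_{ij}|.
\]
Hence $J_k(X)\le4\sqrt{2n/p}\le4\sqrt{2\ln8}\,\sqrt{n/\ln k}$.

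For $k=3$, use $p=1$. Then $Y$ is the sum of four matrices with at most three types and $\kappa\le1$, one for each value of $(\xi_i,\eta_{1j})$. So $\langle Z,Y\rangle\le4$, and $J_3(X)\le8\sqrt{2n}$. Both $4\sqrt{2\ln8}$ and $8\sqrt{2\ln3}$ are below $12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo2}]
Formula \eqref{eqD} and Lemma~\ref{LemUp} give $D(n,k)\sqrt{n\ln k}\le12n$ and $D(n,k)\,k\le42n$. For $k=3$, the second inequality follows from the first. Their sum is the upper bound.

The lower bound is trivial for $n<14$, since $D(n,k)\ge1$. Otherwise, choose the entries of $R$ above the diagonal in Lemma~\ref{LemLow} as independent uniform signs. If the constraint on $\kappa(Y)$ is dropped, the maximum is attained with entries $\pm1$ between different classes. There are at most $k^m2^{k^2/2}$ such matrices. By the maximal inequality, some $R$ satisfies
\[
M(R)\le\sqrt{m(m-1)(m\ln k+k^2)}.
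\]
Therefore $D(n,k)\ge(n-2)/\big(6(k+\sqrt{n\ln k})\big)$, and $(n-2)/6\ge n/7$.
\end{proof}

For $k=3$, the order $\sqrt n$ is also attained by explicit matrices.

\begin{example}
Let $n\equiv3\pmod4$ be a prime, and let $x_{ij}$ be the Legendre symbol of $j-i$ modulo $n$. This Paley matrix is skew-symmetric, has zero row sums, and its operator norm is $\sqrt n$. Take three classes $S_1,S_2,S_3$ of sizes $n_1,n_2,n_3$ that partition $[n]$. The sums of $X$ over $S_1\times S_2$, $S_2\times S_3$ and $S_3\times S_1$ have a common value $z$. The centred indicator vectors of $S_1$ and $S_2$ span a parallelogram of area $\sqrt{n_1n_2n_3/n}$, so skew-symmetry gives $|z|\le\sqrt{n_1n_2n_3}\le(n/3)^{3/2}$.

It follows that $\langle X,Y\rangle\le(n/3)^{3/2}\kappa(Y)$ whenever $Y$ has at most three types. As $\langle X,X\rangle=\binom n2$ and $\kappa(X)\le3$, we get $D(n,3)\ge\frac{\sqrt3}2\,(n-1)/\sqrt n$.
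\end{example}

\subsection{The exact constant}

\begin{theorem}\label{Theo3}
Let $n\to\infty$ and $k=k(n)$ be such that $k/\sqrt{n\ln n}\to\infty$ and $k/n\to0$. Then
\[
D(n,k)=\Big(\sqrt{\frac\pi2}+o(1)\Big)\frac nk.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $R\in\X_m$, $m=n-1$, consist of random signs as before. The idea is that the block sums of $R$ nearly split into directed triangles, on each of which a matrix with $\kappa\le1$ gains at most one.

Fix a partition $\Pi$ of $[m]$ into at most $k$ nonempty classes. Let $w_a$ be the square root of the size of class $a$, and $w=\sum_aw_a\le\sqrt{mk}$. For $a\ne b$, let $z_{ab}$ be the sum of $R$ over the block $(a,b)$, and $z_{ab}^+=\max\{z_{ab},0\}$. Then $M(R)=\max_\Pi M_\Pi$, where $M_\Pi$ is the maximum of $\sum_{a\ne b}z_{ab}^+y_{ab}$ over skew-symmetric arrays with
\[
|y_{ab}|\le1\qquad\text{and}\qquad y_{ab}+y_{bc}+y_{ca}\le1.
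\]

The variable $z_{ab}$ is a sum of $w_a^2w_b^2$ independent signs. By Stirling's formula and the Khintchine inequality, $\mu_{ab}=\E z_{ab}^+$ satisfies
\[
\mu_{ab}=\frac{w_aw_b}{\sqrt{2\pi}}+O(1)\qquad\text{and}\qquad\mu_{ab}\ge\frac{w_aw_b}{\sqrt8}.
\]
Hence $p_{ab}=z_{ab}^+/\mu_{ab}\ge0$ has mean one and $\E p_{ab}^2\le4$. Variables belonging to different unordered pairs are independent. Consequently,
\[
\Lambda_{ab}=\sum_{c\ne a,b}w_c\,p_{bc}\,p_{ca}
\]
is independent of $p_{ab}$, and has mean $w-w_a-w_b$ and variance at most $16m$. So $\E|\Lambda_{ab}-w|\le6\sqrt m$.

Multiply the constraint of each ordered triple of distinct classes by $w_aw_bw_c\,p_{ab}p_{bc}p_{ca}$, and add up. We obtain $3\sum_{a\ne b}w_aw_bp_{ab}\Lambda_{ab}y_{ab}\le\sum_{a\ne b}w_aw_bp_{ab}\Lambda_{ab}$, and therefore
\[
w\sum_{a\ne b}w_aw_bp_{ab}y_{ab}\le\sum_{a\ne b}w_aw_bp_{ab}\Big(\frac{\Lambda_{ab}}3+|\Lambda_{ab}-w|\Big).
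\]
The right-hand side does not depend on $y$, and its expectation is at most $w^3/3+6\sqrt m\,w^2$. Since $z_{ab}^+=\mu_{ab}p_{ab}$, we have, uniformly in $\Pi$,
\[
\E M_\Pi\le\frac{mk/3+6m\sqrt k}{\sqrt{2\pi}}+O(k^2)=(1+o(1))\frac{mk}{3\sqrt{2\pi}}.
\]

Changing one sign changes $M_\Pi$ by at most $2$. By the bounded differences inequality, $M_\Pi$ exceeds its mean by more than $m\sqrt{2m\ln k}=o(mk)$ with probability at most $k^{-2m}$. There are at most $k^m$ partitions, so $M(R)\le(1+o(1))\,mk/(3\sqrt{2\pi})$ with probability tending to one. Lemma~\ref{LemLow} completes the argument.
\end{proof}

The upper bound uses the multicolour regularity lemma (Szemer\'edi, 1978; in this form, Axenovich and Martin, 2011, Theorem~1.6). Let the pairs of $[n]$ be coloured with a fixed number of colours. Disjoint sets $P,Q$ form a \emph{$\delta$-regular pair} if the density of each colour between $P'$ and $Q'$ is within $\delta$ of its density between $P$ and $Q$, whenever $P'\subseteq P$, $Q'\subseteq Q$, $|P'|\ge\delta|P|$ and $|Q'|\ge\delta|Q|$. An \emph{equipartition} has parts whose sizes differ by at most one. The lemma provides a number $L_0$, depending only on $\delta$ and the number of colours, with the following property. For $n\ge L_0$, every equipartition into $\lceil1/\delta\rceil$ parts can be refined to an equipartition into $L\le L_0$ parts in which all but $\delta L^2$ pairs are $\delta$-regular.

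\begin{proof}[Proof of the upper bound]
Let $s=\lceil n/(k-1)\rceil$. Then $s=(1+o(1))n/k$, $s\to\infty$ and $s^2\ln n/n\to0$. Take $X\in\X_n$ with $\kappa(X)\le1$ and $\|X\|_\infty\le1$. We construct a random matrix with at most $k$ types and $\kappa$ at most about one, whose mean is close to $\sqrt{2/\pi}\,X/s$ in the seminorm $J_k$.

Fix $0<\varepsilon<1/10$. The asymptotic estimates below may depend on $\varepsilon$, but they are uniform in $X$ and in all indices. Round the entries of $X$ towards zero to multiples of $\varepsilon$. By Lemma~\ref{LemUp}(a), this changes $J_k$ by at most $42\varepsilon s$. From now on, $X$ is the rounded matrix. It has at most $3/\varepsilon$ different entries, and $\kappa(X)\le1+3\varepsilon$.

\medskip
\noindent\emph{Step 1: A regular partition.}
Colour the pair $i<j$ by $x_{ij}$, and apply the regularity lemma to an equipartition of $[n]$ into $\lceil1/\delta\rceil$ intervals. Let $\delta$ tend to zero so slowly that $L_0\le\ln s$. Remove at most $s$ entities from each of the $L$ parts to make their common size $N=s\lfloor n/(Ls)\rfloor$. Note that $s^2/N\to0$.

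Call a pair of parts \emph{good} if it comes from a $\delta$-regular pair and the two parts lie in different intervals. Only $o(n^2)$ comparisons lie outside the good pairs. For a good pair $(P,Q)$, let $d_t$ be the proportion of entries equal to $t$ in $P\times Q$. Regularity gives
\begin{equation}\label{eqReg}
\frac1{N^2}\sum_{i\in P,\,j\in Q}\big(\mathbf 1[x_{ij}=t]-d_t\big)\alpha_i\gamma_j=o(1)\qquad\text{whenever }|\alpha_i|,|\gamma_j|\le1.
\end{equation}
Indeed, this holds for indicator vectors by the definition, hence for sign vectors, and then in general by convexity.

\medskip
\noindent\emph{Step 2: The room left by the triads.}
Call $t$ \emph{frequent} in a good pair if $d_t\ge\varepsilon^3$. The other values make up a proportion of at most $3\varepsilon^2$. Let $r_{PQ}=r_{QP}$ be half the difference between the largest and the smallest frequent value.

Consider triangles or four-cycles whose edges lie in given good pairs. The proportion of those with prescribed values on the edges is the product of the corresponding densities, up to $o(1)$. This follows by replacing the indicators with their densities one at a time in view of \eqref{eqReg}. So every prescription of frequent values occurs if $n$ is large.

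If the parts $P,Q,Q'$ are pairwise good, some triad carries the three largest frequent values of $(P,Q)$, $(Q,Q')$ and $(Q',P)$, and another carries the three smallest. Within one good pair, there are $i,i'\in P$ and $j,j'\in Q$ with $x_{ij}+x_{ji'}+x_{i'j'}+x_{j'i}=4r_{PQ}$, and a four-cycle splits into two triads. Hence
\[
r_{PQ}+r_{QQ'}+r_{Q'P}\le1+3\varepsilon\qquad\text{and}\qquad2r_{PQ}\le1+3\varepsilon.
\]
With $\rho_{PQ}=r_{PQ}+4\varepsilon$, we conclude that
\begin{equation}\label{eqBox}
\kappa(Y)\le1+15\varepsilon\quad\text{if $|y_{ij}|\le\rho_{PQ}$ on each good pair and $y_{ij}=0$ elsewhere.}
\end{equation}

\medskip
\noindent\emph{Step 3: Centring.}
A \emph{rank-one block} is a skew-symmetric matrix with entries $\alpha_i\gamma_j$ on one good pair $P\times Q$, and zeros outside $P\times Q$ and $Q\times P$. If $|\alpha_i|,|\gamma_j|\le1$, it is an average of such blocks with $\alpha_i,\gamma_j=\pm1$, which have at most five types and $\kappa\le2$. Thus every rank-one block $Y$ satisfies
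\begin{equation}\label{eqRank}
J_k(Y)\le2\|Y\|_\infty.
\end{equation}

On each good pair, obtain $v_{ij}$ from $x_{ij}$ by subtracting the row mean and the column mean of the block and adding its overall mean. Set $v_{ij}=0$ elsewhere. The matrix $X-V$ consists of $O(L^2)$ rank-one blocks with entries in $[-1,1]$, and of the $o(n^2)$ entries outside the good pairs. By \eqref{eqRank} and Lemma~\ref{LemUp}(a),
\begin{equation}\label{eqXV}
J_k(X-V)=o(s).
\end{equation}

Within a good pair, $|v_{ij}|\le4$, and all row and column sums of $V$ vanish. Applying \eqref{eqReg} to the centred vectors $\alpha$ and $\gamma$ yields
\begin{equation}\label{eqCutV}
\frac1{N^2}\sum_{i\in P,\,j\in Q}v_{ij}\alpha_i\gamma_j=o(1)\qquad\text{whenever }|\alpha_i|,|\gamma_j|\le1.
\end{equation}
Let $\sigma_{PQ}^2$ be the mean of $v_{ij}^2$ on $P\times Q$. Centring is an orthogonal projection that annihilates constants. Comparing $x_{ij}$ with the midpoint of the two extreme frequent values, we get $\sigma_{PQ}^2\le r_{PQ}^2+12\varepsilon^2\le\rho_{PQ}^2$.

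\medskip
\noindent\emph{Step 4: A random matrix with at most $k$ types.}
Let $G$ be a standard normal variable. Take $g(t)=\tanh(\lambda t)$, with $\lambda$ so large that
\[
\beta=\E g'(G)=\E[G\,g(G)]\ge\sqrt{2/\pi}-\varepsilon.
\]
For a good pair, omitting the subscripts of $\rho$ and $\sigma$, define
\[
h(t)=h_{PQ}(t)=\rho\,\E\,g\Big(\frac{t+\sqrt{\rho^2-\sigma^2}\,G}\rho\Big).
\]
This function is odd, and $|h|\le\rho$. Its first three derivatives are $O(1)$ because $\rho\ge4\varepsilon$. Moreover,
\begin{equation}\label{eqGauss}
\E h(\sigma G)=0\qquad\text{and}\qquad\E h'(\sigma G)=\beta.
\end{equation}

Divide each part into groups of size $s$, uniformly at random and independently of the other parts. Let $v(S,T)$ denote the sum of $V$ over $S\times T$. If $S\subseteq P$ and $T\subseteq Q$ are groups in a good pair, set $y_{ij}=h_{PQ}(v(S,T)/s)$ on $S\times T$. Set $y_{ij}=0$ elsewhere. The matrix $Y$ is skew-symmetric. It has at most $n/s+1\le k$ types, with the removed entities forming one class. By \eqref{eqBox} and convexity,
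\begin{equation}\label{eqEY}
J_k(\E Y)\le1+15\varepsilon.
\end{equation}

\medskip
\noindent\emph{Step 5: Block sums are asymptotically normal.}
For a good pair, let $S'\subseteq P$ and $T'\subseteq Q$ be independent uniform subsets of size $s-1$, and $B=v(S',T')/s$. We claim that
\begin{equation}\label{eqCLT}
\E h(B)=o(1)\qquad\text{and}\qquad\E h'(B)=\beta+o(1).
\end{equation}
As $s^2/N\to0$, sampling with replacement changes the distribution by $o(1)$ in total variation, so it can be assumed in this step.

Expand $\E B^\ell$ for a fixed $\ell$. Each term corresponds to a bipartite multigraph with $\ell$ edges on the positions of the two samples.
\begin{itemize}
\item A term with a vertex of degree one vanishes, since row and column sums are zero. The remaining multigraphs have at most $\ell$ vertices.
\item Those with fewer than $\ell$ vertices contribute $O(1/s)$ altogether.
\item There are $O(s^\ell)$ terms with exactly $\ell$ vertices, all of degree two. If some edge has multiplicity one, condition on all vertices except its endpoints. Then \eqref{eqCutV} shows that the term contributes $o(s^{-\ell})$.
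\item Otherwise, $\ell$ is even and the multigraph consists of disjoint double edges. There are $(1+o(1))(\ell-1)!!\,s^\ell$ such terms, each contributing $\sigma^\ell s^{-\ell}$.
\end{itemize}
Thus $\E B^\ell=\E(\sigma G)^\ell+o(1)$. Any sequence of good pairs has a subsequence along which $\sigma$ converges, and there $B$ and $\sigma G$ have the same limit distribution by the method of moments. The functions $h$ and $h'$ are uniformly bounded and Lipschitz, so \eqref{eqGauss} implies \eqref{eqCLT}, uniformly.

\medskip
\noindent\emph{Step 6: The mean of the random matrix.}
Return to the subsets $S'$ and $T'$. For $i\in P$ and $j\in Q$, let $a_i=v(\{i\},T')/s$ and $b_j=v(S',\{j\})/s$. Conditionally on $i\notin S'$ and $j\notin T'$, the sets $S'\cup\{i\}$ and $T'\cup\{j\}$ are distributed as the groups of $i$ and $j$. The condition fails with probability at most $2s/N=o(1/s)$. Hence
\[
\E y_{ij}=\E\,h\big(B+a_i+b_j+v_{ij}/s\big)+o(1/s).
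\]
By the Hoeffding inequality, each of $|a_i|$ and $|b_j|$ exceeds $s^{-2/5}$ with probability at most $2\exp(-s^{1/5}/32)=o(1/s)$. So we may truncate $a_i$ and $b_j$ at $\pm s^{-2/5}$. Taylor's formula, whose remainder is then $O(s^{-6/5})$, and \eqref{eqCLT} give
\[
\E y_{ij}-\frac{\beta v_{ij}}s=\E h(B)+\E\Big[h'(B)(a_i+b_j)+\frac{h''(B)}2(a_i+b_j)^2\Big]+o(1/s).
\]
Use this identity for one orientation of every good pair, and extend it by skew-symmetry. It splits $\E Y-\beta V/s$ into three matrices.
\begin{itemize}
\item The first has at most $L+1\le k$ types and entries $o(1)$, so its index $J_k$ is $o(1)$.
\item On each good pair, the second is an average of sums of five rank-one blocks with entries $O(s^{-2/5})$. By \eqref{eqRank}, its index is $O(L^2s^{-2/5})=o(1)$.
\item The third has entries $o(1/s)$, so its index is $o(1)$ by Lemma~\ref{LemUp}(a).
\end{itemize}
Together with \eqref{eqEY}, this proves $J_k(V)\le(1+15\varepsilon+o(1))s/\beta$. Taking \eqref{eqXV} and the initial rounding into account, formula \eqref{eqD} leads to
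\[
\limsup_{n\to\infty}\frac{D(n,k)}s\le\frac{1+15\varepsilon}{\sqrt{2/\pi}-\varepsilon}+42\varepsilon.
\]
It remains to let $\varepsilon\to0$.
\end{proof}

\section{The role of the axioms}\label{Sec5}

Adding $RI$ and $QC$ can only make the lower bounds harder to prove. For an upper bound, neither of them can be spared. Fix a constant $C>1$.

\begin{example}\label{ExRI}
Let $I(X)=\kappa(X)$ if the size of $X$ is at most $k$, and $I(X)=C\kappa(X)$ otherwise.
\end{example}

\begin{example}\label{ExQC}
Let $I(X)=\kappa(X)+C\,(J_k(X)-\kappa(X))$.
\end{example}

\begin{lemma}\label{LemInd}
The rankings of Examples~\ref{ExRI} and \ref{ExQC} satisfy the seven axioms other than $RI$ and $QC$, respectively. For every $n>k$, their distortions tend to infinity with $C$.
\end{lemma}

\begin{proof}
Both indices equal $\kappa$ up to size $k$ and are at least $\kappa$ everywhere, so the first six axioms hold. The first index is convex on each $\X_n$. The second is invariant under replication by Lemma~\ref{LemBasic}(c). Comparison with triads shows that the distortions are at least $C$ and $1+C(D(n,k)-1)$, respectively, where $D(n,k)>1$ by Theorem~\ref{Theo1}.
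\end{proof}

Reducibility might also be weakened in two other ways. First, it can be demanded on an arbitrary set of sizes.

\begin{corollary}
Let $\mathcal N$ be a set of sizes. The axioms $PR$, $IIP$, $HTE$, $SI$, $MON$, $RI$, $QC$, and reducibility for the sizes in $\mathcal N$ characterize the Koczkodaj ranking if and only if $\mathcal N$ is infinite.
\end{corollary}

\begin{proof}
If $\mathcal N$ is finite, then $\succeq_k$ satisfies the axioms for a large $k$, and it differs from the Koczkodaj ranking by Theorem~\ref{Theo1}. Otherwise, every $X$ has a replica with size in $\mathcal N$. Therefore $X\sim T_t$ for some $t\le\kappa(X)$, and \eqref{eqMON} forces $t=\kappa(X)$.
\end{proof}

Second, the submatrix responsible for inconsistency can be allowed to be larger than a triad.

\begin{corollary}\label{CorSub}
Let $3\le k\le m$. Consider the $k$-admissible rankings under which every matrix is equivalent to one of its submatrices of size at most $m$. Their largest distortion at size $n$ is $D(\min\{n,m\},k)$.
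\end{corollary}

\begin{proof}
By Lemma~\ref{LemBasic}(c), $D(n,k)$ is nondecreasing in $n$. The upper bound follows because passing to a submatrix does not increase $\kappa$.

Conversely, let $I(X)$ be the maximum of $J_k(X^\varphi)$ over all $\varphi:[m]\to[n]$. It is a replication invariant seminorm, it is at least $\kappa$, and it equals $J_k$ up to size $m$. Hence its ranking is $k$-admissible. A submatrix of size $\min\{n,m\}$ containing the image of an optimal $\varphi$ has the same value of $I$ as $X$. The distortion is attained by a replica of an extremal matrix of size $\min\{n,m\}$.
\end{proof}

In particular, if reducibility is replaced by this condition, the case $k=3$ shows that the distortion is of order $\sqrt m$ for all $n\ge m$. The findings are collected in Table~\ref{Table1}.

\begin{table}[htbp]
\centering
\caption{Largest distortion at size $n$ under $PR$, $IIP$, $HTE$, $SI$ and $MON$}
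\label{Table1}
\begin{tabular}{lll}\toprule
Form of reducibility & Added axioms & Distortion\\ \midrule
None & $RI$, $QC$ & $\Theta(\sqrt n)$\\
$RED_k$, $3\le k\le n$ & $RI$, $QC$ & $\Theta\big(n/(k+\sqrt{n\ln k})\big)$\\
$RED_k$, $\sqrt{n\ln n}\ll k\ll n$ & $RI$, $QC$ & $(\sqrt{\pi/2}+o(1))\,n/k$\\
$RED_k$, $k\ge n$ & $RI$, $QC$ & $1$\\
$RED_k$, $k<n$ & Only one of them & $\infty$\\
To a submatrix of size at most $m\le n$ & $RI$, $QC$ & $\Theta(\sqrt m)$\\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{Sec6}

We have measured how much of the characterization by Csat\'o (2018) is lost when reducibility is confined to small matrices. Even with replication invariance and quasi-convexity, no version up to a constant factor holds for a fixed $k$. The index responsible for this is a seminorm that is monotone on submatrices, and it cannot be distinguished from the logarithmic Koczkodaj index by any property of matrices with at most $k$ entities. It serves as a worst case, and is not proposed for practical use.

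The results have two limitations. First, the upper bounds depend on replication invariance, so they say nothing about indices that violate it. Second, the lower bounds do not cover further axioms that restrict matrices of every size. One example is the property that chordal incomplete matrices can be completed without increasing inconsistency, which Furtado and Johnson (2025) establish for the worst triad.

The leading constant of $D(n,k)$ remains unknown outside the range of Theorem~\ref{Theo3}. For $k=3$ and the primes $n\equiv3\pmod4$, our estimates place $D(n,3)/\sqrt n$ between $\sqrt3/2-o(1)$ and $8\sqrt2$. Exact values for the small sizes met in applications would be of interest, too.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N. (2002). Voting paradoxes and digraphs realizations. \emph{Advances in Applied Mathematics}, 29(1):126--135.
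\item Axenovich, M. and Martin, R. (2011). A version of Szemer\'edi's regularity lemma for multicolored graphs and directed graphs that is suitable for induced graphs. arXiv:1106.2871.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Brown, T. A. and Spencer, J. H. (1971). Minimization of $\pm1$ matrices under line shifts. \emph{Colloquium Mathematicum}, 23:165--171.
\item Brunelli, M. (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. \emph{Annals of Operations Research}, 248(1):143--161.
\item Brunelli, M. (2018). A survey of inconsistency indices for pairwise comparisons. \emph{International Journal of General Systems}, 47(8):751--771.
\item Brunelli, M. and Fedrizzi, M. (2015a). Axiomatic properties of inconsistency indices for pairwise comparisons. \emph{Journal of the Operational Research Society}, 66(1):1--15.
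\item Brunelli, M. and Fedrizzi, M. (2015b). Boundary properties of the inconsistency of pairwise comparisons in group decisions. \emph{European Journal of Operational Research}, 240(3):765--773.
\item Chandrasekaran, V., Recht, B., Parrilo, P. A., and Willsky, A. S. (2012). The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12(6):805--849.
\item Csat\'o, L. (2018). Characterization of an inconsistency ranking for pairwise comparison matrices. \emph{Annals of Operations Research}, 261(1-2):155--165. arXiv:1610.07388.
\item Csat\'o, L. (2019). Axiomatizations of inconsistency indices for triads. \emph{Annals of Operations Research}, 280(1-2):99--110. arXiv:1801.03355.
\item Duszak, Z. and Koczkodaj, W. W. (1994). Generalization of a new definition of consistency for pairwise comparisons. \emph{Information Processing Letters}, 52(5):273--276.
\item Fedrizzi, M., Civolani, N., and Critch, A. (2020). Inconsistency evaluation in pairwise comparison using norm-based distances. \emph{Decisions in Economics and Finance}, 43:657--672.
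\item Furtado, S. and Johnson, C. (2025). Completions of pairwise comparison data that minimize the triad measure of inconsistency. arXiv:2510.12351.
\item Gao, C., Lu, Y., and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43(6):2624--2652.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.
\item Klopp, O. and Verzelen, N. (2019). Optimal graphon estimation in cut distance. \emph{Probability Theory and Related Fields}, 174:1033--1090.
\item Koczkodaj, W. W. (1993). A new definition of consistency of pairwise comparisons. \emph{Mathematical and Computer Modelling}, 18(7):79--84.
\item Koczkodaj, W. W. and Urban, R. (2018). Axiomatization of inconsistency indicators for pairwise comparisons. \emph{International Journal of Approximate Reasoning}, 94:18--29.
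\item Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. \emph{Quarterly Journal of Mathematics}, 1:164--174.
\item Saaty, T. L. (1980). \emph{The Analytic Hierarchy Process}. McGraw-Hill, New York.
\item Szarek, S. J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58(2):197--208.
\item Szemer\'edi, E. (1978). Regular partitions of graphs. In \emph{Probl\`emes combinatoires et th\'eorie des graphes}, pages 399--401. CNRS, Paris.
\item Tideman, T. N. (1987). Independence of clones as a criterion for voting rules. \emph{Social Choice and Welfare}, 4(3):185--206.
\end{list}}

\end{document}
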